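# On the Learning Curves That LSTD with Random Features Can Have

Claude

*Autonomous unpublished manuscript*

## Abstract

Brellmann, Berthier, Filliat and Frehse analyzed Least-Squares Temporal Difference learning (LSTD) with $N$ random features and $m$ visited states. They found an error peak at $N=m$. In their experiments the peak disappears once every state has been visited, and the discount factor $\gamma$ has little effect on it. We ask how far these observations can be turned into theorems. The answer is governed by one exponent, $\beta=\frac2\pi\arccos\gamma$.

With all states visited and exact on-policy data, every function with Hölder exponent larger than $\beta$ is, after an affine change of its values, a uniform limit of Bellman error curves in $N/m$. This holds on a deterministic cycle, for every nonconstant Lipschitz activation. Conversely, for every Markov Reward Process and every sequence of features, the $1/\beta$-variation of the normalized error is at most $50/\gamma$, so the threshold is sharp. In particular, the largest possible number of peaks of height $\varepsilon$ has exact order $\varepsilon^{-1/\beta}$, and a Brownian path is the shape of a learning curve if and only if $\gamma>1/\sqrt2$.

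## 1 Introduction

The width of a value network is usually chosen by looking at how its error changes with the number of features. Brellmann et al. (2024) derived formulas for this learning curve for regularized LSTD, when the numbers of random features $N$ and of visited states $m$ grow proportionally. Their experiments suggest a simple picture. There is one peak, caused by unvisited states. Full coverage or stronger regularization removes it, and discounting hardly matters.

For $\gamma=0$, the role of coverage is clear. With exact data and no regularization, LSTD is an orthogonal projection, so its error cannot increase with $N$. For $\gamma>0$ the projection is oblique. Classical bounds control its error at each width, but they do not say how the error can move from one width to the next. We study this question in the most favorable case, where the data are exact and on-policy and no state is missing.

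**Contributions.** Let $\beta=\frac2\pi\arccos\gamma$ and $p=1/\beta$.

1. We bound the $p$-variation of the Bellman error and of the value error. The bound does not depend on the process, the features or the regularization (Theorem 5.1).
2. We show that the errors at $K$ prescribed ratios $N/m$ can be chosen independently in an interval of length of order $K^{-\beta}$. For $\gamma\ge1/2$ this length is optimal up to an absolute constant (Theorem 5.3(a)).
3. We realize every shape with Hölder exponent above $\beta$, using i.i.d. random features in the proportional regime. For each fixed regularization parameter, the same instance displays the same shape, moved to larger widths (Theorem 5.3(b)).
4. We deduce the sharp regularity threshold and the order of the maximal number of peaks. At a fixed small normalized height, this number is $\exp\Theta(1/\sqrt{1-\gamma})$ (Corollaries 5.4 and 5.5).

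## 2 Related Work

**Learning curves.** Besides Brellmann et al. (2024), Thomas (2022) studies overparameterized off-policy TD learning with random matrix methods. In supervised learning, Chen et al. (2021) prescribe the pattern of ascents and descents of a regression risk by choosing the law of each new feature. Mel and Ganguli (2021) obtain multiple descents from widely separated covariance scales, a device we also use. Those peaks concern prediction on unseen inputs. Here nothing is unseen, and we prescribe the values of the curve. Our question is modeled on the theorem of Greenbaum, Pták and Strakoš (1996) on the possible convergence curves of GMRES.

**Error at one width.** The unregularized on-policy fixed point has squared value error at most $1/(1-\gamma^2)$ times that of the best approximation (Tsitsiklis and Van Roy, 1997; see Yu and Bertsekas, 2010, for this form). Amortila et al. (2023) study optimal factors off-policy. These results do not limit how often the error can rise and fall.

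**Nested Galerkin approximations.** LSTD is a Galerkin method. Feischl (2022) proved that the squared norms of $K$ successive increments of a stable Galerkin method sum to $O(K^a)$ for some $a<1$. Gantumur (2026) gives explicit exponents and examples with polynomial growth. Feischl and Niederkofler (2026) treat nonlinear problems. These are the closest precedents for our upper bound, and we share Feischl's use of triangular matrices. Through the Cauchy–Schwarz inequality, they give bounded $q$-variation of the error for $q>2/(1-a)$. That argument cannot go below $q=2p$ (see the remark after Lemma B.2), whereas the correct exponent is $p$.

## 3 Preliminaries

**Notations.** The adjoint of $M$ is $M^*$, and $H(M)=(M+M^*)/2$. For a real function $y$ on an ordered set,
$$\operatorname{Var}_q(y)=\sup_{K,\ t_0<\dots<t_K}\Big(\sum_{k=1}^K|y(t_k)-y(t_{k-1})|^q\Big)^{1/q}.$$
We fix $\gamma\in(0,1)$ and set
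$$\phi=\arccos\gamma,\qquad \omega=\tfrac\pi2-\phi,\qquad \beta=\tfrac{2\phi}{\pi},\qquad \alpha=1-\beta,\qquad p=1/\beta .$$

**Markov Reward Processes.** A finite Markov Reward Process (MRP) has a transition matrix $P$, a stationary distribution $\pi>0$ and an expected reward $r\neq0$. Functions on states carry the inner product of $L^2(\pi)$, for which $\|P\|\le1$. With $A=I-\gamma P$, the value function is $V=A^{-1}r$.

**Errors.** The Mean-Squared Bellman Error and the Mean-Squared Value Error of a function $v$ are
$$\operatorname{MSBE}(v)=\|r-Av\|^2,\qquad \operatorname{MSVE}(v)=\|V-v\|^2 .$$

## 4 System Model

### 4.1 Regularized LSTD with all states visited

States are vectors in $\mathbb R^d$. The $i$-th random feature is $s\mapsto\sigma(w_i^Ts)$, where the $w_i$ are independent standard Gaussian vectors. The activation $\sigma$ is any fixed nonconstant Lipschitz function, such as ReLU. Let $X_N:\mathbb R^N\to L^2(\pi)$ have the first $N$ features as columns.

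**Assumption 1 (Exact coverage).** The empirical distribution of the collected transitions is $\pi(s)P(s,s')$.

This is the infinite-data limit for an irreducible chain. It holds exactly after one lap around a deterministic cycle. Regularized LSTD then returns
$$\hat V_N=X_N\,(X_N^*AX_N+\lambda I)^{-1}X_N^*r .\tag{1}$$
When $\lambda=0$, features in the span of earlier ones are discarded. The *normalized learning curve* is either of the functions
$$\mathcal E(N)=(1-\gamma^2)\frac{\operatorname{MSBE}(\hat V_N)}{\operatorname{MSBE}(0)},\qquad \mathcal E(N)=(1-\gamma^2)\frac{\operatorname{MSVE}(\hat V_N)}{\operatorname{MSVE}(0)} .$$
Every statement about $\mathcal E$ holds for both.

### 4.2 Cycles in the double asymptotic regime

A *cyclic family* is specified by a period $\ell$, distinct unit vectors $s_0,\dots,s_{\ell-1}\in\mathbb R^\ell$ and a reward function on $\mathbb Z_\ell$. It contains one MRP for each multiple $m$ of $\ell$:

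- The chain is the cycle $x\mapsto x+1$ on $\mathbb Z_m$, and the reward is extended periodically.
- State $x=a+\ell b$, with $0\le a<\ell$, is represented by $e_b\otimes s_a\in\mathbb R^m$, where $e_b$ is a coordinate vector of $\mathbb R^{m/\ell}$.
- The data are one lap around the cycle.

Thus $d=m$, every state is visited, the rewards are bounded, and the state matrix $S$ satisfies $\|S\|\le\sqrt\ell$.

**Remark 1.** In the notation of Brellmann et al., $\hat A_m=A/m$ and our $\lambda$ is $\lambda_{m,n}/n$. The spectrum of $H(m\hat A_m)$ lies in $[1-\gamma,1+\gamma]$. This is their bounded-spectrum assumption after rescaling by $m$. Such a rescaling is needed because $\operatorname{Tr}\hat A_m\le1$ for every data set. Our proofs do not use their theorems.

**Definition.** A continuous function $f$ on a compact interval $I\subset(0,1)$ is *attainable* if, for every $\zeta>0$, there are a cyclic family and a continuous increasing $u:I\to(0,\infty)$ with the following properties.

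(i) For every sufficiently small fixed $\lambda>0$, almost surely
$$\limsup_{m\to\infty}\ \sup_{t\in I}\big|\mathcal E(\lfloor tm\rfloor)-f(t)\big|\le\zeta .$$

(ii) For every fixed $\lambda>0$, the same holds with $\lfloor tm\rfloor$ replaced by $\lfloor(t+\lambda u(t))m\rfloor$.

## 5 The Possible Learning Curves of Regularized LSTD

### 5.1 A constraint on every learning curve

**Theorem 5.1 (Variation bound).** *Under Assumption 1, for every MRP, every sequence of features and every $\lambda\ge0$,*
$$\operatorname{Var}_p(\mathcal E)\le 50/\gamma .$$

The proof is in Appendix A. The bound holds for each realization of the random features.

With sampled data and unvisited states, every exponent above $p$ remains valid. Consider pathwise LSTD (Lazaric et al., 2012) on a trajectory of length $n$. It solves $M\theta=\hat X^*\hat r$, where $M=\hat X^*(I-\gamma\hat P)\hat X+\lambda I$. Here $\hat X$ and $\hat r$ list the features and rewards along the trajectory, $\hat P$ is the truncated shift on $\mathbb R^n$, and $\mathbb R^n$ carries the averaged inner product.

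**Proposition 5.2 (Sampled trajectories).** *Let $\lambda>0$ and let the rewards be bounded by $K_r$. Fix a maximal width $\bar N$. Let $\Lambda\ge1$ satisfy $\|AX_{\bar N}\theta\|^2\le\Lambda\,\theta^TM\theta$ for all $\theta\in\mathbb R^{\bar N}$. For every $q>p$, the true MSBE of pathwise LSTD, as a function of $N\le\bar N$, satisfies*
$$\operatorname{Var}_q(\operatorname{MSBE})\le\frac{20\,q}{q-p}\cdot\frac{\Lambda K_r^2}{1-\gamma}.$$

A finite $\Lambda$ always exists. Poor coverage can therefore enlarge the constant, but it does not change the range of $q$.

### 5.2 Prescribing the learning curve

For $f$ on $I=[t_-,t_+]$, define
$$[f]_\beta=\sum_{j\ge1}2^{j\beta}\sup\big\{|f(t)-f(t')|:\ |t-t'|\le2^{-j}|I|\big\}.$$
This is finite whenever $f$ is Hölder with exponent larger than $\beta$.

**Theorem 5.3 (Attainable curves).**

*(a) Let $K\ge2$ and $0<t_1<\dots<t_K<1$. Let $y_1,\dots,y_K$ be any numbers with*
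$$\big|y_k-\tfrac12\big|\le\tfrac{\gamma^2}{32}K^{-\beta}.$$
*Then the piecewise linear function through the points $(t_k,y_k)$ is attainable.*

*(b) Every continuous $f$ on $I\subset(0,1)$ with*
$$[f]_\beta\le\tfrac{\gamma^2}{16}\min\{f(t_-),\,1-f(t_-)\}$$
*is attainable.*

The proof has three steps. A Toeplitz matrix gives one strongly oscillating error sequence for a rotation by the angle $\phi$. Convex combinations of its shifts then fill a whole cube (Appendix B). Finally, suitable state representations make i.i.d. features reproduce any of these sequences on a cycle (Appendix C).

**Remark 2.** Part (a) allows all values in an interval of length $\gamma^2K^{-\beta}/16$. Applying Theorem 5.1 to an alternating sequence shows that no interval longer than $50\gamma^{-1}(K-1)^{-\beta}$ has this property.

**Remark 3.** These peaks come from the oblique projection, and they are distinct from the interpolation peak at $N=m$. By property (ii), increasing $\lambda$ moves them to larger widths without lowering them. For large $\lambda$ they all lie in the overparameterized regime $N>m$.

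### 5.3 Sharp thresholds

Call $g:I\to\mathbb R$ a *shape* if $a+bg$ is attainable for some $a\in\mathbb R$ and $b>0$.

**Corollary 5.4 (Regularity threshold).** *If $s>\beta$, every $s$-Hölder function is a shape. If $0<s<\beta$, some $s$-Hölder function is not. A Brownian path on $I$ is almost surely a shape if $\gamma>1/\sqrt2$, and almost surely not a shape if $\gamma\le1/\sqrt2$.*

*Proof.* For $s>\beta$, apply Theorem 5.3(b) to $\frac12+b(g-g(t_-))$ with $b$ small.

Every shape has finite $p$-variation, because the bound of Theorem 5.1 passes to pointwise limits. For $s<\beta$, place side by side tents of widths proportional to $k^{-\beta/s}$ and heights $k^{-\beta}$, for $k\ge1$. The widths are summable. The resulting function is $s$-Hölder and has infinite $p$-variation.

Finally, $\beta<1/2$ exactly when $\gamma>1/\sqrt2$. Brownian paths are Hölder of every order below $1/2$. They have infinite $2$-variation (Taylor, 1972), hence infinite $p$-variation for $p\le2$. ∎

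A curve has *$l$ peaks of height $\varepsilon$* if there are $N_0<\dots<N_{2l}$ such that
$$\mathcal E(N_{2j-1})\ge\max\{\mathcal E(N_{2j-2}),\mathcal E(N_{2j})\}+\varepsilon\qquad(1\le j\le l).$$
Let $\mathcal N_\gamma(\varepsilon)$ be the largest such $l$ over all the instances covered by Theorem 5.1.

**Corollary 5.5 (Number of descents).** *For every $\varepsilon>0$,*
$$\frac12\Big(\frac{\gamma^2}{16\,\varepsilon}\Big)^{p}-\frac32\ \le\ \mathcal N_\gamma(\varepsilon)\ \le\ \frac12\Big(\frac{50}{\gamma\,\varepsilon}\Big)^{p},\qquad p=\frac{\pi}{2\arccos\gamma}.$$
*For fixed $\varepsilon<1/16$, $\log\mathcal N_\gamma(\varepsilon)=\Theta\big((1-\gamma)^{-1/2}\big)$ as $\gamma\to1$.*

*Proof.* Theorem 5.1 gives $2l\varepsilon^p\le(50/\gamma)^p$. Conversely, if $l\ge1$ and $K=2l+1<(\gamma^2/(16\varepsilon))^p$, apply Theorem 5.3(a) to values alternating between the two extremes. The last claim follows from $\arccos\gamma\sim\sqrt{2(1-\gamma)}$. ∎

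## 6 Numerical Illustration

The table evaluates the formulas above and involves no simulation. The last column is the lower bound of Corollary 5.5 for peaks whose height is 10% of the error of the zero predictor, that is, $\varepsilon=0.1(1-\gamma^2)$.

| $\gamma$ | threshold $\beta$ | exponent $p$ | peaks that can occur |
|---|---|---|---|
| 0.90 | 0.287 | 3.48 | at least 14 |
| 0.95 | 0.202 | 4.95 | at least 2,900 |
| 0.99 | 0.090 | 11.10 | at least $10^{16}$ |

These are worst cases. They use large state spaces and state representations with widely separated scales. They are therefore compatible with the experiments of Brellmann et al., which use Gaussian state vectors.

## 7 Conclusion

Visiting every state does not make the learning curve of LSTD monotone, and it does not bound the number of its descents. It does guarantee bounded $p$-variation, with $p=\pi/(2\arccos\gamma)$. This exponent cannot be lowered, and every curve with Hölder exponent above $1/p$ occurs as a shape. We have not decided whether every function with Hölder exponent exactly $1/p$ is a shape.

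## Appendix A. Proofs of Theorem 5.1 and Proposition 5.2

### A.1 Sectorial matrices

This subsection holds for any $\phi\in(0,\pi/2)$, with $\omega,\alpha,p$ derived from $\phi$ as in Section 3. For a real square matrix $M$, put $M_\pm=H(e^{\pm i\phi}M)$. Then
$$M_-=\overline{M_+},\qquad (M^T)_\pm=M_\mp,\qquad M_++M_-=2\cos\phi\,H(M).$$
Call $M$ *sectorial* if $H(M)\succ0$ and $M_\pm\succeq0$. Equivalently, its numerical range lies in $\{z\ne0:|\arg z|\le\omega\}$. Sectoriality is preserved by transposition, by inversion, and by $M\mapsto Y^TMY$ with $Y$ real and injective.

We use the theorem of Crouzeix and Palencia (2017): if $F$ is holomorphic near the numerical range of a matrix $G$, then $\|F(G)\|$ is at most $1+\sqrt2$ times the maximum of $|F|$ on that range. Combining such an inequality with a Blaschke product is a classical idea; see Nikolski (2006).

**Lemma A.1.** *A triangular sectorial matrix $G$ satisfies $\|G\|\le5\big(\sum_kG_{kk}^{1/\alpha}\big)^\alpha$.*

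*Proof.* The map $w=z^{1/\alpha}$ sends the sector into $\operatorname{Re}w\ge0$. Put
$$w_k=G_{kk}^{1/\alpha}>0,\qquad s=\sum_kw_k,\qquad \mathcal B(z)=\prod_k\frac{w-w_k}{w+w_k}.$$
The function $\mathcal B$ is holomorphic near the numerical range and vanishes at the eigenvalues of $G$, with multiplicity. So $\mathcal B(G)=0$ by the Cayley–Hamilton theorem.

On the sector, the $k$-th factor has modulus at most $1$ and differs from $1$ by at most $2w_k/|w|$. Hence $F(z)=z(1-\mathcal B(z))$ satisfies
$$|F(z)|\le2|w|^\alpha\min\{1,s/|w|\}\le2s^\alpha .$$
Since $F(G)=G$ and $2(1+\sqrt2)<5$, the claim follows. ∎

Now fix a sectorial $M$, a real vector $b$ and subspaces $\{0\}=T_0\subseteq T_1\subseteq\dots\subseteq T_K$. Let $\theta_k\in T_k$ be the Galerkin solution, defined by $M\theta_k-b\perp T_k$. Write
$$\|c\|_*=\sup\{c^T\theta:\ \theta^TM\theta\le1\}.$$

**Lemma A.2 (Linear functionals).** *For every real $c$, $\operatorname{Var}_p(k\mapsto c^T\theta_k)\le5\|b\|_*\|c\|_*$.*

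*Proof.* A subsequence of the $T_k$, with $T_0$ prepended, is again nested. So it suffices to bound the $\ell^p$ norm of the consecutive increments.

Discard zero increments, and write $\theta_k-\theta_{k-1}=x_ky_k$ with $x_k>0$ and $y_k^TMy_k=1$. Let $Y$ have columns $y_k$. Since $My_k\perp T_{k-1}$, the matrix $G=Y^TMY$ is lower triangular with unit diagonal. Hence $Y$ is injective and $G$ is sectorial. Moreover $\theta_K=Yx$, so $Gx=Y^Tb$.

Take weights $\mu_k>0$ with $\sum_k\mu_k^{1/\alpha}=1$, and let $D=\operatorname{diag}(\sqrt{\mu_k})$. By Lemma A.1, both $DGD$ and $DG^{-T}D$ have norm at most $5$. For every real unit vector $\xi$,
$$\xi^TDY^Tc=c^TYD\xi\le\|c\|_*(\xi^TDGD\xi)^{1/2}\le\sqrt5\,\|c\|_*,$$
$$\xi^TDx=b^TYG^{-T}D\xi\le\|b\|_*(\xi^TDG^{-T}D\xi)^{1/2}\le\sqrt5\,\|b\|_* .$$
Therefore
$$\sum_k\mu_k|x_k\,c^Ty_k|\le\|Dx\|\,\|DY^Tc\|\le5\|b\|_*\|c\|_* .$$
The exponents $p$ and $1/\alpha$ are conjugate. Taking the supremum over $\mu$ finishes the proof. ∎

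The errors are quadratic in $\theta_k$. We linearize them with an adjoint problem, as in goal-oriented error estimation (Becker and Rannacher, 2001). Condition (2) ensures that this does not widen the sector.

**Lemma A.3 (Quadratic functionals).** *Let $R$ be a real matrix such that*
$$|u^*Rv|\le\tfrac12(u^*M_-u+v^*M_+v)\quad\text{for all complex }u,v.\tag{2}$$
*Then $\operatorname{Var}_p(k\mapsto\theta_k^TR\theta_k)\le10\|b\|_*^2$.*

*Proof.* Let
$$\mathcal M=\begin{pmatrix}M^T&-R\\0&M\end{pmatrix}.$$
By (2), $\mathcal M_+\succeq\frac12(M_-\oplus M_+)$. Conjugating gives $\mathcal M_-\succeq\frac12(M_+\oplus M_-)$. Adding the two gives $H(\mathcal M)\succeq\frac12\big(H(M)\oplus H(M)\big)$. So $\mathcal M$ is sectorial, and the vectors $(b,0)$ and $(0,b)$ have dual norm at most $\sqrt2\|b\|_*$ with respect to it.

The Galerkin solution on $T_k\oplus T_k$ with right-hand side $(0,b)$ is $(\xi_k,\theta_k)$, where $M^T\xi_k-R\theta_k\perp T_k$. Thus
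$$b^T\xi_k=\xi_k^TM\theta_k=\theta_k^TR\theta_k .$$
Apply Lemma A.2 to $\mathcal M$ with the functional $(b,0)$. ∎

### A.2 The Bellman operator

From here on $\phi=\arccos\gamma$. Let $L=A$ for the MSBE, and $L=\sqrt{1-\gamma^2}\,I$ for the MSVE.

**Lemma A.4.** *Let $P$ be any real contraction and $A=I-\gamma P$. Then $A$ is sectorial, and $R_0=L^*L-H(A)$ satisfies (2) with $A$ in place of $M$. Moreover, for real $f$,*
$$\max\big\{\|Af\|^2,\ \|A^*f\|^2,\ (1-\gamma^2)\|f\|^2\big\}\le2\langle f,Af\rangle .\tag{3}$$

*Proof.* Put $\Delta=I-P^*P\succeq0$ and $F_\pm=I-e^{\pm i\phi}P$. We have
$$2H(A)=A^*A+(1-\gamma^2)I+\gamma^2\Delta .$$
This identity and its analogue for $P^*$ give (3) and $H(A)\succ0$.

Expanding with $e^{i\phi}+e^{-i\phi}=2\gamma$ gives
$$A_\pm=\tfrac\gamma2(F_\pm^*F_\pm+\Delta)\succeq0,\qquad e^{-i\phi}F_-^*F_+=2\gamma I-P-P^*-e^{i\phi}\Delta .$$
The second identity implies
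$$A^*A-H(A)=\tfrac\gamma2e^{-i\phi}(F_-^*F_+-\Delta),$$
$$(1-\gamma^2)I-H(A)=-\tfrac\gamma2\big(e^{-i\phi}F_-^*F_++e^{i\phi}\Delta\big).$$
In both cases, for complex $f$ and $g$,
$$|\langle f,R_0g\rangle|\le\tfrac\gamma2\big(\|F_-f\|\|F_+g\|+\|\Delta^{1/2}f\|\|\Delta^{1/2}g\|\big)\le\tfrac12\big(\langle f,A_-f\rangle+\langle g,A_+g\rangle\big).\qquad∎$$

**Proof of Theorem 5.1.** Fix finitely many widths $N_1<\dots<N_K$. Set $X=X_{N_K}$, $M=X^*AX+\lambda I$ and $b=X^*r$. Let $T_k$ be the span of the first $N_k$ coordinates. Then $\hat V_{N_k}=X\theta_k$. The matrix $M$ is sectorial, with $M_\pm=X^*A_\pm X+\gamma\lambda I$.

Let $\bar E=\|LV\|^2/(1-\gamma^2)$, $c=X^*L^*LV$ and $R=X^*R_0X-\lambda I$. Since $\theta_k^TM\theta_k=b^T\theta_k$,
$$\bar E\,\mathcal E(N_k)=\|L(V-X\theta_k)\|^2=\|LV\|^2+(b-2c)^T\theta_k+\theta_k^TR\theta_k .$$
By Lemma A.4, the matrix $\gamma R$ satisfies (2).

We have $b^T\theta=\langle r,X\theta\rangle=\langle V,A^*X\theta\rangle$ and $c^T\theta=\langle LV,LX\theta\rangle$. So (3) gives
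$$\|b\|_*^2\le2\min\Big\{\frac{\|r\|^2}{1-\gamma^2},\|V\|^2\Big\}\le2\bar E,\qquad\|c\|_*^2\le2\|LV\|^2\le2\bar E .$$
Lemmas A.2 and A.3 now give $\operatorname{Var}_p(\mathcal E)\le30+20/\gamma\le50/\gamma$. ∎

**Proof of Proposition 5.2.** The shift $\hat P$ is a contraction, so $M$ is sectorial for $\phi$. Put $s=1-p/q$ and $\phi'=(1-s)\phi=\pi/(2q)$. We have
$$\sin\phi\;e^{\pm i\phi'}=\sin\phi'\;e^{\pm i\phi}+\sin(s\phi),\qquad\sin(s\phi)\ge s\sin\phi .$$
Hence $H(e^{\pm i\phi'}M)\succeq sH(M)$.

Let $X=X_{\bar N}$ and $R=X^*A^*AX$. Since $0\preceq R\preceq\Lambda H(M)$, the matrix $sR/\Lambda$ satisfies (2) for the angle $\phi'$. The true MSBE is $\|r\|^2-2c^T\theta+\theta^TR\theta$, where $c=X^*A^*r$. Also
$$\|c\|_*\le\sqrt\Lambda\,K_r,\qquad\|\hat X^*\hat r\|_*\le K_r/\sqrt{1-\gamma}.$$
Lemmas A.2 and A.3 for the angle $\phi'$ bound the $q$-variation by
$$10K_r^2\sqrt{\frac{\Lambda}{1-\gamma}}+\frac{10\,\Lambda K_r^2}{s(1-\gamma)}\le\frac{20\,\Lambda K_r^2}{s(1-\gamma)}.\qquad∎$$

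## Appendix B. Error Sequences of a Rotation

In Appendices B and C, $n$ denotes a dimension. Regard $\mathbb C^n$ as a real Euclidean space with inner product $\operatorname{Re}u^*v$. A superscript $T$ denotes the adjoint for real inner products.

Let $P$ be multiplication by $e^{-i\phi}$. Then
$$A=I-\gamma P=\cos\omega\cdot B,\qquad\cos^2\omega=1-\gamma^2,$$
where $B$ is multiplication by $e^{i\omega}$.

Given $V\ne0$ and a real subspace $T$, let $v\in T$ satisfy $A(V-v)\perp T$, and put $e=V-v$. Both normalized errors of $v$ equal
$$y(T)=\frac{\cos^2\omega\,\|e\|^2}{\|V\|^2}=\frac{\langle e,Ae\rangle}{\|V\|^2}=\frac{\langle V,Ae\rangle}{\|V\|^2}.\tag{4}$$
The last expression is at most $\sqrt{y(T)}$, so $0\le y(T)\le1$. Three values will be used:
$$y(\{0\})=1-\gamma^2,\qquad y(\mathbb C^n)=0,\qquad y(i\mathbb RV)=1 .$$
For the third, $v=i\tan\omega\cdot V$.

Call $(y_1,\dots,y_K)$ *feasible* if $y_k=y(T_k)$ for some $n$, some $V$ and some $T_1\subseteq\dots\subseteq T_K$.

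**Lemma B.1.** *Feasibility is preserved by deleting entries, by repeating entries, by appending $0$, and by convex combinations. Constant sequences with value in $[0,1]$ are feasible.*

*Proof.* The first three operations preserve nesting. For a convex combination with weights $\vartheta_j$, normalize each $V_j$ and use $\bigoplus_j\sqrt{\vartheta_j}V_j$ with the direct sums of the subspaces. The constants $0$ and $1$ are feasible by the values above. ∎

The next construction uses a symbol with power singularities, in the spirit of the conditional bases of Babenko (1948).

**Lemma B.2 (One oscillating sequence).** *For every $n\ge1$ there is a feasible sequence $z_0,\dots,z_n$ with $z_0=1-\gamma^2$ and*
$$\sum_{k=1}^n|z_k-z_{k-1}|\ge\frac12\Big(\frac{n+1}2\Big)^\alpha .$$

*Proof.* **The matrix.** Let $g(z)=\big(\frac{1+z}{1-z}\big)^\alpha=\sum_{j\ge0}g_jz^j$. Let $G=(g_{j-k})$ be the associated $n\times n$ lower triangular Toeplitz matrix. Since $\alpha<1$, $g$ belongs to the Hardy space $H^1$, and
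$$u^*Gu=\frac1{2\pi}\int_{-\pi}^{\pi}g(e^{it})\Big|\sum_ku_ke^{ikt}\Big|^2dt .$$
The boundary values of $g$ have argument $\pm\omega$, so $G$ is sectorial. Since $g(-z)=1/g(z)$, we have $G^{-1}=\Xi G\Xi$, where $\Xi=\operatorname{diag}((-1)^k)$.

The number $\mathbf 1^TG\mathbf 1$ is the coefficient of $z^{n-1}$ in $(1+z)^\alpha(1-z)^{-2-\alpha}$. The coefficients $a_j$ of $(1-z)^{-2-\alpha}$ are positive and increasing. So the terms $\binom\alpha ja_{n-1-j}$, for $j\ge1$, start positive, alternate in sign and decrease in modulus. Their sum is nonnegative. Using $1+\alpha/j\ge(1+1/j)^\alpha$, we obtain
$$\mathbf 1^TG\mathbf 1\ge a_{n-1}=n\prod_{j=2}^n\Big(1+\frac\alpha j\Big)\ge n\Big(\frac{n+1}2\Big)^\alpha .\tag{5}$$

**The subspaces.** The Hermitian matrix
$$\Gamma=\frac{G_-}{\sin\omega\cos\omega}=\frac{H(G)}{\cos\omega}-i\,\frac{G-G^T}{2\sin\omega}$$
is positive semidefinite. Define $Y:\mathbb R^n\to\mathbb C^n$ by $Yx=\Gamma^{1/2}x$. Taking the real parts of the entries of $\Gamma$ and of $e^{i\omega}\Gamma$ gives
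$$Y^TY=H(G)/\cos\omega,\qquad Y^TBY=G .$$
Let $T_k$ be the real span of the first $k$ columns of $Y$, and let $z_k=y(T_k)$.

For any $V\neq 0$, put $x=G^{-1}Y^TBV$ and $c=Y^TB^TV$. Since $G$ is lower triangular, the Galerkin solution in $T_k$ is $Y(x_1,\dots,x_k,0,\dots,0)^T$. By (4),
$$z_{k-1}-z_k=\cos\omega\;c_kx_k/\|V\|^2 .\tag{6}$$

**The value function.** Set $Z_1=BY$ and $Z_2=B^TYG^{-T}\Xi$. Then $c=Z_1^TV$ and $\Xi x=Z_2^TV$. From $G^{-1}H(G)G^{-T}=H(G^{-1})=\Xi H(G)\Xi$ we get
$$Z_1^TZ_1=Z_2^TZ_2=H(G)/\cos\omega .$$
From $B^2=2\cos\omega\,B-I$ and $\Xi G^{-1}=G\Xi$ we get
$$Z_2^TZ_1=2\cos\omega\;\Xi-\frac{\Xi+G\Xi G^T}{2\cos\omega},$$
which is symmetric.

Choose $s\in\{\pm1\}$ with $s\langle Z_1\mathbf 1,Z_2\mathbf 1\rangle\ge0$, and let $V=Z_1\mathbf 1+sZ_2\mathbf 1$. The last two displays give
$$\Xi x=sc,\qquad\mathbf 1^Tc=\tfrac12\|V\|^2,\qquad\|V\|^2\ge\frac{2\,\mathbf 1^TG\mathbf 1}{\cos\omega}.$$
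By (6) and the Cauchy–Schwarz inequality,
$$\sum_k|z_k-z_{k-1}|=\frac{\cos\omega\,\|c\|^2}{\|V\|^2}\ge\frac{\cos\omega\,\|V\|^2}{4n}\ge\frac{\mathbf 1^TG\mathbf 1}{2n}.$$
Now use (5). ∎

In this example the squared norms of the Galerkin increments sum to $\|c\|^2/\cos\omega\ge n^\alpha\|V\|^2/4$. Thus the exponent $a$ of Section 2 is at least $\alpha$, and $2/(1-a)\ge2p$.

**Lemma B.3 (A whole cube).** *For every $K\ge2$ there is $c_K\in[0,1]$ such that every sequence with $|y_k-c_K|\le\gamma^2K^{-\beta}/16$ for $1\le k\le K$ is feasible.*

*Proof.* Apply Lemma B.2 with $n=K-1$ and form
$$(w_0,\dots,w_K)=\gamma^2(z_0,\dots,z_{K-1},0)+(1-\gamma^2)(1-\gamma^2,\dots,1-\gamma^2,1).$$
This sequence is feasible. It satisfies $w_0=w_K=1-\gamma^2$ and $\sum_k|w_k-w_{k-1}|\ge\gamma^2K^\alpha/4$.

Extend it to all integers by the value $w_0$. Let $I_k$ be the closed interval with endpoints $w_{k-1}$ and $w_k$. For any shift $s$, each vertex of the box $\prod_{j=1}^KI_{j+s}$ has the form $(w_{k_1},\dots,w_{k_K})$ with $k_j\in\{j+s-1,j+s\}$. These indices are nondecreasing. By Lemma B.1, every vertex is feasible, and hence so is the whole box.

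Now take the Minkowski average of these boxes over $s=-K,\dots,K-1$. For each $j$, the index $j+s$ takes each value $1,\dots,K$ once. At its other $K$ values, the interval is the point $\{w_0\}$. The average is therefore a feasible cube $\bar I^K$, with
$$|\bar I|=\frac1{2K}\sum_{k=1}^K|I_k|\ge\frac{\gamma^2}8K^{-\beta}.$$
Let $c_K$ be the midpoint of $\bar I$. ∎

## Appendix C. Proof of Theorem 5.3

### C.1 Three lemmas on random features

Let
$$\Pi_N=X_N(X_N^*X_N+\lambda I)^{-1}X_N^*=I-\lambda(X_NX_N^*+\lambda I)^{-1}.$$
Then $0\preceq\Pi_N\preceq\Pi_{N+1}\preceq I$.

**Lemma C.1 (Reduction to ridge regression).** *If $r=Av+\rho$, then*
$$\|\hat V_N-v\|\le\frac{\langle v,(I-\Pi_N)v\rangle^{1/2}+\langle\rho,\Pi_N\rho\rangle^{1/2}}{1-\gamma}.$$

*Proof.* Write $X=X_N$, $\hat V_N=X\hat\theta$ and $|\theta|^2=\|X\theta\|^2+\lambda\|\theta\|^2$. Let $\theta'=(X^*X+\lambda I)^{-1}X^*v$ and $e=v-X\theta'=(I-\Pi_N)v$. Then $\lambda\theta'=X^*e$. So $\xi=\hat\theta-\theta'$ satisfies
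$$(X^*AX+\lambda I)\xi=X^*\rho-\gamma X^*Pe .$$
Taking the inner product with $\xi$ gives
$$(1-\gamma)|\xi|^2\le|\xi|\big(\langle\rho,\Pi_N\rho\rangle^{1/2}+\gamma\|e\|\big).$$
To conclude, use $\|\hat V_N-v\|\le|\xi|+\|e\|$ and $\|e\|^2\le\langle v,(I-\Pi_N)v\rangle$. ∎

For a cyclic family, let $C$ be the $\ell\times\ell$ matrix with entries $C_{ab}=\operatorname{Cov}\big(\sigma(w^Ts_a),\sigma(w^Ts_b)\big)$. The next lemma uses the flat limit of a kernel (see Barthelmé and Usevich, 2021).

**Lemma C.2 (Separated scales).** *Let $\psi_0=\mathbf 1,\psi_1,\dots,\psi_{\ell-1}$ be an orthonormal basis of $L^2(\mathbb Z_\ell)$, with the uniform probability measure, and let $\eta\in(0,1)$. There are distinct unit vectors $s_a\in\mathbb R^\ell$ and numbers $\nu_j>0$ with $\nu_{j+1}\le\eta\nu_j$ such that*
$$\tfrac12D\preceq C\preceq2D,\qquad\text{where }D\psi_j=\nu_j\psi_j .$$

*Proof.* Let $h_j$ be the normalized Hermite coefficients of $\sigma$. For unit vectors, $C_{ab}=k(s_a^Ts_b)$ with $k(x)=\sum_{j\ge1}h_j^2x^j$. Since $\sigma$ is nonconstant and Lipschitz, $k(1)>0$. The left derivative $k'(1)=\sum_jjh_j^2$ is the Gaussian mean of $(\sigma')^2$, so it is positive and finite.

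For small $\tau>0$, put
$$\xi_a=\big(\eta^{j/2}\psi_j(a)\big)_{j=1}^{\ell-1},\qquad s_a=\big(\sqrt{1-\tau^2\|\xi_a\|^2},\ \tau\xi_a\big).$$
As $\tau\to0$,
$$C_{ab}=k(1)+k'(1)\tau^2\big(\xi_a^T\xi_b-\tfrac12\|\xi_a\|^2-\tfrac12\|\xi_b\|^2\big)+o(\tau^2).$$
Set $\nu_0=\ell k(1)$ and $\nu_j=\ell k'(1)\tau^2\eta^j$ for $j\ge1$. Then, for $i,j\ge1$,
$$\langle\psi_0,C\psi_0\rangle=\nu_0+O(\tau^2),\qquad\langle\psi_0,C\psi_j\rangle=O(\tau^2),\qquad\langle\psi_i,C\psi_j\rangle=\nu_j\delta_{ij}+o(\tau^2).$$
Hence $D^{-1/2}CD^{-1/2}\to I$, and any sufficiently small $\tau$ works. The $s_a$ are distinct because $C\succ0$. ∎

For $t\in(0,1)$, define $\kappa(t)>0$ by
$$\tfrac1\ell\operatorname{Tr}\,C(C+\kappa(t)I)^{-1}=t .$$
The function $u=1/\kappa$ is continuous and increasing. Put $N(t)=\lfloor(t+\lambda u(t))m\rfloor$.

**Lemma C.3.** *Fix $\lambda>0$, $t\in(0,1)$ and a function $g$ on $\mathbb Z_\ell$, extended periodically to $\mathbb Z_m$. Almost surely,*
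$$\limsup_m\,\langle g,(I-\Pi_{N(t)})g\rangle\le\kappa(t)\langle g,C^{-1}g\rangle .$$
*If $g\perp\mathbf 1$, then also $\limsup_m\langle g,\Pi_{N(t)}g\rangle\le\langle g,Cg\rangle/\kappa(t)$ almost surely.*

*Proof.* Write $N=N(t)$, and let $W$ have rows $w_1^T,\dots,w_N^T$. Put
$$\Sigma=\sigma(WS),\qquad Q=\big(\tfrac1m\Sigma^T\Sigma+\lambda I\big)^{-1},\qquad\Phi=\tfrac1N\mathbb E\,\Sigma^T\Sigma .$$
Then $I-\Pi_N=\lambda Q$.

Theorem 1 of Louart et al. (2018) states the following. Suppose that $\sigma$ is Lipschitz, $\|S\|$ is bounded, $\lambda>0$ is fixed, and $N,d,m$ grow proportionally. Then $\|\mathbb EQ-\bar Q\|\to0$, where
$$\bar Q=\Big(\frac Nm\frac{\Phi}{1+\delta}+\lambda I\Big)^{-1}$$
and $\delta$ is the unique positive solution of $\delta=\frac1m\operatorname{Tr}\Phi\bar Q$.

With $\kappa_m=\lambda(1+\delta)m/N$, these equations become
$$\lambda\bar Q=\kappa_m(\Phi+\kappa_mI)^{-1},\qquad\frac Nm=\frac\lambda{\kappa_m}+\frac1m\operatorname{Tr}\,\Phi(\Phi+\kappa_mI)^{-1}.$$
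In a cyclic family, $\Phi=I\otimes C+h_0^2\mathbf 1\mathbf 1^T$. By interlacing, the last normalized trace is within $1/m$ of $\frac1\ell\operatorname{Tr}C(C+\kappa_mI)^{-1}$. The map $\kappa\mapsto\lambda/\kappa+\frac1\ell\operatorname{Tr}C(C+\kappa I)^{-1}$ is a decreasing homeomorphism of $(0,\infty)$. Hence $\kappa_m\to\kappa(t)$.

Both claims now follow in expectation from
$$\lambda\bar Q\preceq\kappa_m\,(I\otimes C^{-1}),\qquad I-\lambda\bar Q\preceq\Phi/\kappa_m .$$

The map $Z\mapsto(Z^TZ+\lambda I)^{-1}$ is $\lambda^{-3/2}$-Lipschitz in operator norm. So $\langle g,Qg\rangle$ is an $O(m^{-1/2})$-Lipschitz function of $W$ in Frobenius norm. Gaussian concentration and the Borel–Cantelli lemma give the almost sure statements. ∎

### C.2 From feasible sequences to learning curves

**Proposition C.4.** *Let $(y_1,\dots,y_K)$ be feasible, with $K\ge2$, and let $0<t_1<\dots<t_K<1$. The piecewise linear function $f$ through the points $(t_k,y_k)$ is attainable on $I=[t_1,t_K]$.*

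*Proof.* Let the unit vector $V_0\in\mathbb C^n$ and the subspaces $T_k$ realize the sequence. Set $T_0=\{0\}$, $T_{K+1}=\mathbb C^n$, $t_0=0$ and $t_{K+1}=1$. Given $\zeta$, we choose a large integer $J$, then a large period $\ell$, then a small $\eta<1/(2\ell)$. Constants $C_\gamma$ depend only on $\gamma$.

**Step 1: staggered copies.** We use $J$ copies of the example. For $0\le k\le K$, copy $j\in\{1,\dots,J\}$ switches from $T_k$ to $T_{k+1}$ at the time
$$\tau_{j,k}=t_k+\frac j{J+1}(t_{k+1}-t_k).$$
These times are distinct and lie in $(0,1)$. Let $k_j(t)=\#\{k:\tau_{j,k}\le t\}$. For all $t\in I$,
$$\Big|\frac1J\sum_jy_{k_j(t)}-f(t)\Big|\le\frac1J .\tag{7}$$

**Step 2: embedding in a cycle.** Choose $nJ$ distinct frequencies $\phi_{j,h}\in\frac{2\pi}\ell\mathbb Z\cap(0,\pi)$, all tending to $\phi$ as $\ell\to\infty$. Define
$$(\iota_jz)(a)=\sqrt2\,\operatorname{Re}\sum_{h=1}^nz_he^{-i\phi_{j,h}a}\qquad(z\in\mathbb C^n,\ a\in\mathbb Z_\ell).$$
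The maps $\iota_j$ are isometries. Their ranges $U_j$ are orthogonal to each other and to $\mathbf 1$. The shift $P$ preserves $U_j$ and acts there as $\operatorname{diag}(e^{-i\phi_{j,h}})_h$, which tends to $e^{-i\phi}I$.

Put $V_j=J^{-1/2}\iota_jV_0$, $V=\sum_jV_j$ and $r=AV$. Let $v_{j,k}\in\iota_jT_k$ be the Galerkin solution for $V_j$. Its residual $\rho_{j,k}=A(V_j-v_{j,k})$ lies in $U_j\ominus\iota_jT_k$. Since $H(A)\succeq(1-\gamma)I$ and $\|A\|\le2$, both $v_{j,k}$ and $\rho_{j,k}$ have norm at most $C_\gamma J^{-1/2}$. Set
$$v(t)=\sum_jv_{j,k_j(t)},\qquad\rho(t)=\sum_j\rho_{j,k_j(t)} .$$
Then $r=Av(t)+\rho(t)$, and $\|v(t)\|,\|\rho(t)\|\le C_\gamma$ by orthogonality.

Galerkin solutions depend continuously on $A$. By (4) and (7), for large $\ell$ both normalized errors of $v(t)$ are within $2/J$ of $f(t)$, for all $t\in I$.

**Step 3: ordering the directions.** We build an orthonormal basis $\psi_0=\mathbf 1,\psi_1,\dots,\psi_{\ell-1}$. For each $(j,k)$, place an orthonormal basis of $\iota_j(T_{k+1}\ominus T_k)$ at consecutive indices starting from $\lceil\ell\tau_{j,k}\rceil$. Each such block has at most $2n$ indices. For large $\ell$, the blocks lie in $[1,\ell-1]$ and are more than $6$ apart. Complete the basis arbitrarily, and take the state representations given by Lemma C.2.

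Fix $t\in I$ and let $a=\lfloor t\ell\rfloor$. For large $\ell$ we have $4\le a\le\ell-5$. At most one block meets $[a-3,a+3]$. Any other block lies below this window if its switching time is at most $t$, and above it otherwise. Separating the one exceptional copy, we can write
$$v(t)=v'+v'',\qquad\rho(t)=\rho'+\rho'',$$
where
$$v'\in\operatorname{span}\{\psi_b:b\le a-4\},\qquad\rho'\in\operatorname{span}\{\psi_b:b\ge a+4\},\qquad\|v''\|,\|\rho''\|\le C_\gamma J^{-1/2}.$$

**Step 4: the random features.** List the eigenvalues of $C$ in decreasing order, starting at index $0$. The one with index $b$ lies in $[\nu_b/2,2\nu_b]$. Since $2\ell\eta<1$,
$$\operatorname{Tr}C(C+\nu_{a-3}I)^{-1}\le a-2+2\ell\eta<a-1,$$
$$\operatorname{Tr}C(C+\nu_{a+2}I)^{-1}\ge(a+2)(1-2\eta)>a+1 .$$
Therefore $\kappa(\frac{a-1}\ell)\le\nu_{a-3}$ and $\kappa(\frac{a+1}\ell)\ge\nu_{a+2}$.

Let $N_\pm=N(\frac{a\pm1}\ell)$. By Lemmas C.2 and C.3, almost surely
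$$\limsup_m\langle v',(I-\Pi_{N_-})v'\rangle\le2\eta\|v'\|^2,\qquad\limsup_m\langle\rho',\Pi_{N_+}\rho'\rangle\le2\eta\|\rho'\|^2 .$$
Only finitely many triples $(a,v',\rho')$ occur as $t$ ranges over $I$. Lemma C.1 and the monotonicity of $\Pi_N$ thus give, almost surely,
$$\limsup_m\ \sup_{t\in I}\ \max_{N_-\le N\le N_+}\|\hat V_N-v(t)\|\le C_\gamma\big(\sqrt\eta+J^{-1/2}\big).$$

We have $\|V\|=1$ and $\|r\|\ge1-\gamma$. So both normalized errors are Lipschitz on balls of radius $C_\gamma$, with constants depending only on $\gamma$. By Step 2, the last display remains true with $|\mathcal E(N)-f(t)|$ on the left and a larger $C_\gamma$ on the right. The right side is at most $\zeta$ for large $J$ and small $\eta$. None of these choices depends on $\lambda$.

The range $[N_-,N_+]$ always contains $N(t)$, which proves (ii). It contains $\lfloor tm\rfloor$ whenever $\lambda u(t_K)\le1/\ell$, which proves (i). ∎

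### C.3 Completion of the proof

**Part (a).** Average the cube of Lemma B.3 with the constant sequence $1-c_K$. The result is the cube with center $\frac12$ and half-side $\gamma^2K^{-\beta}/32$. It is feasible by Lemma B.1. Apply Proposition C.4.

**Part (b).** Constants in $[0,1]$ are feasible, so assume that $f$ is nonconstant. Divide $[t_-,t_+)$ into $2^j$ equal half-open intervals. Let $f_j$ be the step function that agrees with $f$ at their left endpoints, and let $g_j=f_j-f_{j-1}$. Put
$$\vartheta_j=\frac{16}{\gamma^2}\,2^{j\beta}\sup\big\{|f(t)-f(t')|:\ |t-t'|\le2^{-j}|I|\big\}>0 .$$
The function $g_j/\vartheta_j$ has $2^j$ steps and modulus at most $\gamma^22^{-j\beta}/16$. By Lemma B.3, the successive values of $c_{2^j}+g_j/\vartheta_j$ form a feasible sequence.

Fix $J$ and let $\Theta=\sum_{j\le J}\vartheta_j$. The hypothesis gives $\Theta\le f(t_-)\le1-\Theta$. Hence
$$f_J=\sum_{j=1}^J\vartheta_j\Big(c_{2^j}+\frac{g_j}{\vartheta_j}\Big)+(1-\Theta)\,c,\qquad c=\frac{f(t_-)-\sum_{j\le J}\vartheta_jc_{2^j}}{1-\Theta}\in[0,1].$$
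By Lemma B.1, the successive values of $f_J$ form a feasible sequence. Place them at the left endpoints of the $2^J$ intervals, and repeat the last one at $t_+$. By Proposition C.4, their piecewise linear interpolant is attainable.

These interpolants converge uniformly to $f$ as $J\to\infty$. By definition, attainability is preserved under uniform limits. ∎
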